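\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Proj}{Proj}

\title{Convex Hull Formulations of Square-Root Size for\\ Mixed-Integer Multilinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull of a product of $n$ bounded continuous variables and $m$ binary variables has a known linear formulation with one multiplier for each of the $2^n$ corners of the box. We prove that $O(2^{n/2}n^3\log n)$ multipliers suffice for every box, whatever the signs, ratios or precision of its bounds. For rational bounds we give a second formulation with the same exponent that is explicit and sparse. Some boxes require size $2^{\Omega(n)}$.
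\end{abstract}

\section{Introduction}

Global solvers for Mixed-Integer Nonlinear Programs relax a model term by term, and the best convex relaxation of a term is the convex hull of its graph. This article asks how large a linear description of that hull must be for a Mixed-Integer Multilinear Function (MIMF), that is, a product of continuous and binary variables.

With $n$ continuous and $m$ binary factors, the classical description has $2^{n+m}$ multipliers. Nagarajan, Sundar, Hijazi and Bent \cite{NSHB} reduced this number to $2^n$ by treating the binary factors through a disjunction. We reduce it to $2^{n/2}$, up to a polynomial factor, without any loss of strength. To our knowledge, no bound $O(c^n)$ with $c<2$ was known for general boxes, even with positive bounds and no binary variables.

\medskip\noindent
\textbf{Notation} Vectors are written in bold, and $\bm 1$ is the all-ones vector. We put $[N]=\{0,\dots,N-1\}$ and $t^+=\max(t,0)$. The indicator of a condition is $\chi[\,\cdot\,]$, and $\cone(\cdot)$ is the set of nonnegative combinations. A \emph{formulation} of a polyhedron is a system of linear equations and inequalities, possibly with extra variables, whose solution set projects onto it. Its \emph{size} is the number of variables plus the number of constraints.

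\medskip\noindent
Throughout, $n\geqslant2$, $m\geqslant1$, and $\bm\ell<\bm u$ are arbitrary vectors in $\mathbb R^n$. With $\varphi_{\bm x}(\bm x)=x_1\cdots x_n$, the graph of the MIMF is
\[
X=\{(\bm x,\bm z,\wh\varphi)\in[\bm\ell,\bm u]\times\{0,1\}^m\times\mathbb R:\ \wh\varphi=\varphi_{\bm x}(\bm x)\,z_1\cdots z_m\}.
\]
Let $P$ be the convex hull of the graph of $\varphi_{\bm x}$ over $[\bm\ell,\bm u]$. It is the face $\bm z=\bm 1$ of $\conv(X)$, so our results also cover purely continuous products.

\paragraph{Special Boxes:} The facets of $P$ are known for $n=2$ \cite{McC} and $n=3$ \cite{MF}. For general $n$, recursive McCormick relaxations are exact on $[0,1]^n$ \cite{RS} and on boxes symmetric about the origin \cite{LNL}. If all variables have the same bounds, there is a formulation of quadratic size \cite{XAG}. Lee, Skipper and Speakman \cite{LSS} recently described $P$ for nonnegative boxes with at most one positive lower bound.

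\paragraph{$\bm\lambda$-Formulation:} For an arbitrary box, $P$ is the convex hull of the points $(\bm\xi,\varphi_{\bm x}(\bm\xi))$, where $\bm\xi$ runs over the corners \cite{Rikun}. Equivalently,
\begin{equation}\label{eq:C}
C:=\{t\,(1,\bm x,\wh\varphi):\ t\geqslant0,\ (\bm x,\wh\varphi)\in P\}
=\cone\{(1,\bm\xi,\varphi_{\bm x}(\bm\xi)):\ \bm\xi\text{ a corner}\}.
\end{equation}
The formulation $\mathfrak F^\lambda$ of \cite{NSHB} has one multiplier for each generator in \eqref{eq:C}. The main theorem there states that $\mathfrak F^\lambda$ is the convex hull of an on/off disjunction in the space of these multipliers. Later piecewise relaxations are also built on corner points \cite{SNLWB,ZHT}.

\paragraph{Earlier Techniques:} We split the variables into two halves and sort the partial products, as Horowitz and Sahni \cite{HS} did with partial sums. The halves then interact through a transportation problem with Monge costs \cite{Hoffman}. That problem still has $2^n$ variables, and the main work is to compress it. The first formulation does so through Yannakakis' link between formulations and nonnegative factorizations \cite{Yan}. Its key step, Lemma \ref{lem:key}, telescopes over scales, in the spirit of the folding constructions for regular polygons \cite{BN,FRT}. The idea of replacing real data by a few short integer vectors that respect the same comparisons goes back to Frank and Tardos \cite{FT}. The second formulation uses Goemans' relaxation of comparator networks \cite{Goemans}.

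\section{Disjunctive formulation $\mathfrak F^{\mu}$}

We treat the binary variables as in \cite{NSHB}, through the set
\begin{equation}\label{eq:Xhat}
\wh X=\left\{
\begin{gathered}
(\bm x,\bm z,\wh\varphi,\wh z,\bm y):\quad (\wh z,\bm y,\wh\varphi)\in C,\\
\wh z\,\bm 1\leqslant\bm z\leqslant\bm 1,\quad \wh z\geqslant\bm 1^T\bm z-m+1,\\
(1-\wh z)\bm\ell\leqslant\bm x-\bm y\leqslant(1-\wh z)\bm u
\end{gathered}\right\}.
\end{equation}
The saving comes from the description of $C$. Put $p=\lfloor n/2\rfloor$, $N=2^p$ and $M=2^{n-p}$. Let $\bm\xi_i$, $i\in[N]$, be the corners of the box of $x_1,\dots,x_p$, and let $a_i$ be the product of the entries of $\bm\xi_i$. Define $\bm\eta_j$ and $b_j$, $j\in[M]$, in the same way for $x_{p+1},\dots,x_n$. Number the corners so that
\[
a_0\leqslant\dots\leqslant a_{N-1},\qquad b_0\leqslant\dots\leqslant b_{M-1}.
\]
The generators of $C$ are then $(1,\bm\xi_i,\bm\eta_j,a_ib_j)$, for $(i,j)\in\Omega:=[N]\times[M]$.

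Call a finite family $\mathcal B$ of nonnegative functions on $\Omega$ \emph{complete} if $\cone(\mathcal B)$ contains every nonnegative function of the form
\begin{equation}\label{eq:slack}
(i,j)\mapsto F(i)+G(j)-c\,a_ib_j,\qquad F:[N]\to\mathbb R,\quad G:[M]\to\mathbb R,\quad c\in\mathbb R.
\end{equation}
For such a family, let $\bm\beta(i,j)=(f(i,j))_{f\in\mathcal B}$, and let $\mathcal L\subseteq\mathbb R^{\mathcal B}$ be the linear span of these vectors. Any function \eqref{eq:slack} becomes nonnegative when a large constant is added, so it lies in the span of $\mathcal B$. Hence there is a matrix $\Pi$ with $\Pi\bm\beta(i,j)=(1,\bm\xi_i,\bm\eta_j,a_ib_j)$ on $\Omega$. The formulation $\mathfrak F^\mu$ is \eqref{eq:Xhat} with the condition $(\wh z,\bm y,\wh\varphi)\in C$ replaced by
\begin{equation}\label{eq:mu}
(\wh z,\bm y,\wh\varphi)=\Pi\bm\mu,\qquad\bm\mu\in\mathcal L,\qquad\bm\mu\geqslant\bm 0.
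\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every complete family, $\mathfrak F^\mu$ is a formulation of $\conv(X)$.
\item[(b)] Every box has a complete family of $O(2^{n/2}n^3\log n)$ functions.
\end{enumerate}
Thus $\conv(X)$ has a formulation of size $O(m+2^{n/2}n^3\log n)$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
Part (b) is the combination of Lemmas \ref{lem:monge} and \ref{lem:rho} below. For (a), let $C^\mu$ be the set of vectors $\Pi\bm\mu$ allowed by \eqref{eq:mu}, and let $\Proj$ be the projection onto $(\bm x,\bm z,\wh\varphi)$.

\smallskip\noindent$\boxed{C^\mu=C}$\quad
The choice $\bm\mu=\bm\beta(i,j)$ shows that the convex cone $C^\mu$ contains every generator of $C$. Conversely, let $\bm c$ be a linear functional that is nonnegative on $C$. Then $\bm c^T\Pi\bm\beta(i,j)$ is a nonnegative function of the form \eqref{eq:slack}, so it equals $\bm\gamma^T\bm\beta(i,j)$ for some $\bm\gamma\geqslant\bm 0$. By linearity, $\bm c^T\Pi\bm\mu=\bm\gamma^T\bm\mu$ on $\mathcal L$. Therefore $\bm c$ is nonnegative on $C^\mu$, and Farkas' lemma gives $C^\mu\subseteq C$.

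\smallskip\noindent$\boxed{\conv(X)\subseteq\Proj\wh X}$\quad
A point of $X$ lifts to the convex set $\wh X$ by $\wh z=z_1\cdots z_m$ and $\bm y=\wh z\bm x$.

\smallskip\noindent$\boxed{\Proj\wh X\subseteq\conv(X)}$\quad
Take a point of $\wh X$. Then $0\leqslant\wh z\leqslant1$ and $(\bm y,\wh\varphi)=\wh z(\bm x^1,\varphi^1)$ for some $(\bm x^1,\varphi^1)\in P$. The point $\bm p^1=(\bm x^1,\bm 1,\varphi^1)$ lies in $\conv(X)$, and it equals $(\bm x,\bm z,\wh\varphi)$ if $\wh z=1$. If $\wh z<1$, put
\[
\bm p^0=(\bm x^0,\bm z^0,0),\qquad
\bm x^0=\frac{\bm x-\bm y}{1-\wh z},\qquad
\bm z^0=\frac{\bm z-\wh z\bm 1}{1-\wh z}.
\]
By \eqref{eq:Xhat}, $\bm x^0\in[\bm\ell,\bm u]$, $\bm z^0\in[0,1]^m$ and $\bm 1^T\bm z^0\leqslant m-1$. The system for $\bm z^0$ is totally unimodular, so $\bm z^0$ is a convex combination of binary vectors other than $\bm 1$. Hence $\bm p^0\in\conv(X)$, and so is $(\bm x,\bm z,\wh\varphi)=(1-\wh z)\bm p^0+\wh z\bm p^1$.
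\end{proof}

The indicators of the $2^n$ points of $\Omega$ form a complete family, and for this family $\mathfrak F^\mu$ is $\mathfrak F^\lambda$. So (a) confirms the conjecture of \cite{NSHB} that $\mathfrak F^\lambda$ projects onto $\conv(X)$. That part needs only standard arguments \cite{Balas,Yan}. The new content is (b), which we now prove in three steps.

\paragraph{Reduction to One Sequence:} For a monotone sequence $v=(v_i)_{i\in[N]}$ and $(k,q)\in\Omega$, define
\[
S^v_{k,q}(i,j)=|v_i-v_k|\cdot\big|\chi[i\geqslant k]-\chi[j\geqslant q]\big|.
\]
Let $\rho(v)$ be the least number of nonnegative functions on $\Omega$ whose cone contains all $NM$ functions $S^v_{k,q}$.

\begin{lemma}\label{lem:monge}
There is a complete family of at most $N+M+2\rho(a)$ functions.
\end{lemma}

\begin{proof}
Take the indicators of the rows and columns of $\Omega$, a family attaining $\rho(a)$, and the mirror image of that family under $j\mapsto M-1-j$. Consider a nonnegative function \eqref{eq:slack}. The sequence $cb_j$ is nondecreasing either in the given or in the mirrored order, and we use no other property of $b$. So we may assume $c=1$.

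The function $g(t)=\max_i\,(a_it-F(i))$ is convex, has slopes in $[a_0,a_{N-1}]$, and satisfies $g(b_j)\leqslant G(j)$. For $1\leqslant q<M$ put $\delta_q=b_q-b_{q-1}\geqslant0$. Let $\tau_q$ be the slope of the chord of $g$ over $[b_{q-1},b_q]$, or the right derivative of $g$ at $b_q$ if $\delta_q=0$. The $\tau_q$ are nondecreasing, and
\[
0\leqslant E(i,j):=F(i)+g(b_j)-a_ib_j=E(i,0)-\sum_q\delta_q(a_i-\tau_q)\chi[j\geqslant q].
\]
The indices $q$ with $\tau_q<a_i$ form an initial segment. Hence $\min_jE(i,j)=E(i,0)-\sum_q\delta_q(a_i-\tau_q)^+$, which gives
\begin{multline*}
F(i)+G(j)-a_ib_j=\big(G(j)-g(b_j)\big)+\min_{j'}E(i,j')\\
+\sum_q\delta_q\Big((a_i-\tau_q)^+-(a_i-\tau_q)\chi[j\geqslant q]\Big).
\end{multline*}
The first two terms are nonnegative functions of $j$ alone and of $i$ alone. If $\tau_q=a_k$, the last bracket is $S^a_{k,q}(i,j)$. For every $(i,j)$ the bracket is affine in $\tau_q$ on $[a_k,a_{k+1}]$. So in general it is a convex combination of $S^a_{k,q}$ and $S^a_{k+1,q}$ for some $k$.
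\end{proof}

\paragraph{Geometric Sequences:} If $v$ is a geometric progression, then $S^v_{k,q}$ is, up to scaling, a translate of one fixed function. The next lemma shows that all $M^2$ translates lie in a cone with only $O(M\log M)$ generators.

\begin{lemma}\label{lem:key}
Let $\theta>0$, $h(s)=\sinh(\theta s)$ and
\[
\psi(s,t)=h(s)\big(\chi[s\geqslant0]-\chi[t\geqslant0]\big)\geqslant0 .
\]
There is a family of at most $R:=160M(1+\log_2M)$ nonnegative functions on $[M]^2$ whose cone contains $(i,j)\mapsto\psi(i-k,j-q)$ for every $(k,q)\in[M]^2$.
\end{lemma}

\begin{proof}
We work on the band $\{(i,j)\in\mathbb Z^2:0\leqslant i+j<2M\}$ and restrict to $[M]^2$ at the end. For a power of two $W$, a \emph{$W$-block} is a set $\{rW,\dots,rW+W-1\}$ with $r\in\mathbb Z$. A \emph{$W$-cell} is the set of points of the band with $i+j$ in a given $W$-block and $i$ in a given $W$-block.

\smallskip\noindent\emph{The family.}
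Call a function on a cell \emph{simple} if it equals $U(i)+V(i,j)$, where $U$ and $V$ are nonnegative on the cell and, for each fixed $j$, $V(\cdot,j)$ is a linear combination of $e^{\theta i}$ and $e^{-\theta i}$. This notion is invariant under translation. On a $W$-cell, $i$ takes $W$ values and $j$ takes $2W-1$ values. For each $j$, the admissible functions $V(\cdot,j)$ form a pointed polyhedral cone of dimension at most two, which has at most two extreme rays. So the cone of simple functions on the cell has at most $5W$ generators.

For each $W\in\{1,2,4,\dots,M\}$, there are $32M/W$ classes of $W$-cells modulo the shift $(16W,-16W)$. Pick one cell from each class. Extend each of its generators periodically to the class, and by zero elsewhere. This gives at most $160M$ functions for each $W$, and at most $R$ in all. Their cone contains every function that, for some such $W$, is invariant under the shift $(16W,-16W)$ and simple on every $W$-cell. The family does not depend on $(k,q)$.

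\smallskip\noindent\emph{Telescoping.}
Fix $(k,q)$ and write $s=i-k$, $t=j-q$ and $d=s+t$. For $W\in\{1,2,4,\dots,2M\}$, let $T_W$ be the set of points for which $i+j$ lies in the same $W$-block as $k+q$. Then $|d|<W$ on $T_W$. Let $s_W$ be the representative of $s$ modulo $8W$ in $[-4W,4W)$, and put
\[
\psi_W(i,j)=\psi(s_W,\,d-s_W)\cdot\chi[(i,j)\in T_W].
\]
On $[M]^2$ we have
\[
\psi(s,t)=\psi_{2M}=\psi_1+\sum_{W=1,2,4,\dots,M}D_W,\qquad D_W:=\psi_{2W}-\psi_W .
\]
The function $\psi_1$ lies in our cone, since it is nonnegative and invariant under $(16,-16)$, and $1$-cells are single points. Each $D_W$ is invariant under $(16W,-16W)$ and vanishes outside $T_{2W}$. It remains to show that $D_W$ is simple on every $W$-cell $Q\subseteq T_{2W}$. We will use that
\begin{equation}\label{eq:far}
\psi(\sigma,d-\sigma)=h(|\sigma|)\qquad\text{whenever }|\sigma|>|d|.
\end{equation}

\smallskip\noindent$\boxed{Q\subseteq T_{2W}\setminus T_W}$\quad
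Here $D_W=\psi_{2W}$. If $|s_{2W}|\geqslant2W$ throughout $Q$, then $D_W=h(|s_{2W}|)$ by \eqref{eq:far}, which is a nonnegative function of $i$. Otherwise, after replacing $Q$ by another cell of its class, we have $|s|<3W$ on $Q$, and so $D_W=\psi(s,t)$. The block of $i+j$ does not contain $k+q$, so $d$ is nonzero and has constant sign on $Q$.

If $d>0$, then $s<0$ forces $t>0$, and $t<0$ forces $s>0$. If $d<0$, then $s\geqslant0$ forces $t<0$, and $t\geqslant0$ forces $s<0$. Therefore
\[
\psi(s,t)=
\begin{cases}
h(-s)\chi[s<0]+h(s)\chi[t<0],& d>0,\\
h(s)\chi[s\geqslant0]+h(-s)\chi[t\geqslant0],& d<0.
\end{cases}
\]
In each line both terms are nonnegative on $Q$, and they serve as $U$ and $V$.

\smallskip\noindent$\boxed{Q\subseteq T_W}$\quad
We always have $|s_{2W}|\geqslant|s_W|$. So if $|s_W|\geqslant W$ throughout $Q$, then \eqref{eq:far} gives $D_W=h(|s_{2W}|)-h(|s_W|)$, a nonnegative function of $i$. Otherwise there is an integer $r$ such that $s':=s-8Wr$ satisfies $|s'|<2W$ throughout $Q$. Then $s_W=s'$ and $d-s_W=t':=t+8Wr$.

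If $r$ is even, then $s_{2W}=s'$ and $D_W=0$ on $Q$. If $r$ is odd, then $|s_{2W}|=8W-|s'|$, and \eqref{eq:far} gives $D_W=h(8W-|s'|)-\psi(s',t')=U+V$ with
\[
U=h(8W-|s'|)-h(s')^+-h(2W-s'),\qquad
V=h(2W-s')+h(s')\chi[t'\geqslant0].
\]
The function $U$ depends only on $i$. It satisfies $U\geqslant h(6W)-h(2W)-h(4W)\geqslant0$, since $h$ is superadditive on $[0,\infty)$. The function $V$ has the required form because $t'$ depends only on $j$. It is nonnegative because $h(2W-s')\geqslant\max(0,-h(s'))$.
\end{proof}

\paragraph{Sorted Corner Products:} The sequence $a$ is usually far from geometric. However, it can be built by sums and products from $O(n^2\log n)$ monotone sequences, each of which is geometric apart from repeated terms.

\begin{lemma}\label{lem:rho}
With $K=p(1+\log_2p!)$, we have $\rho(a)\leqslant(2K+2)R=O(2^{n/2}n^3\log n)$.
\end{lemma}

\begin{proof}
Multiplying a sequence by a constant, or adding a constant to it, does not increase $\rho$. If $v$ and $v'$ are monotone in the same direction, then $S^{v+v'}_{k,q}=S^v_{k,q}+S^{v'}_{k,q}$. If they are also positive, then their termwise product satisfies
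\[
S^{vv'}_{k,q}(i,j)=v'_i\,S^v_{k,q}(i,j)+v_k\,S^{v'}_{k,q}(i,j).
\]
The factor $v'_i$ can be absorbed into the generators for $v$, and $v_k$ into the coefficients. Under these respective assumptions we obtain
\begin{equation}\label{eq:rules}
\rho(v+v')\leqslant\rho(v)+\rho(v'),\qquad\rho(vv')\leqslant\rho(v)+\rho(v').
\end{equation}

Call $(w_i)_{i\in[N]}$ a \emph{counter} if $w_0=0$ and $w_i-w_{i-1}\in\{0,1\}$. Let $v_i=e^{\sigma w_i}$ with $\sigma\neq0$, and take $\theta=|\sigma|/2$. Then $|v_i-v_k|=2\sqrt{v_iv_k}\,|h(w_i-w_k)|$. Also, $\chi[i\geqslant k]=\chi[w_i\geqslant w_k]$ whenever $w_i\neq w_k$. Hence
\[
S^v_{k,q}(i,j)=2\sqrt{v_k}\,\sqrt{v_i}\;\psi(w_i-w_k,\,j-q).
\]
Since $w_i\in[M]$, we may use the functions $\sqrt{v_i}\,f(w_i,j)$, with $f$ in the family of Lemma \ref{lem:key}. This shows that
\begin{equation}\label{eq:counter}
\rho(e^{\sigma w})\leqslant R\qquad\text{for every counter $w$ and every real $\sigma$.}
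\end{equation}

Next we separate the signs. Let $\alpha_+$ be the least positive value of $a_i$, and $\alpha_-$ the least positive value of $-a_i$; if either does not exist, set it to $1$. Put $A_i=\max(a_i,\alpha_+)$ and $A'_i=\max(-a_i,\alpha_-)$. Then
\[
a_i=(A_i-\alpha_+)+(\alpha_--A'_i)+\alpha_+\chi[a_i>0]+(-\alpha_-)\chi[a_i<0]
\]
is a sum of four nondecreasing sequences. The last two take at most two values, so each is an affine image of $e^w$ for a counter $w$. By \eqref{eq:rules} and \eqref{eq:counter}, $\rho(a)\leqslant\rho(A)+\rho(A')+2R$.

To bound $\rho(A)$, let $g_i=\ln A_i-\ln A_{i-1}\geqslant0$ for $1\leqslant i<N$. We may assume $\bm g\neq\bm 0$. For $r\leqslant p$, put $\gamma_r=\ln|u_r/\ell_r|$ if $\ell_ru_r\neq0$, and $\gamma_r=0$ otherwise. If $g_i\neq0$, then $a_{i-1}$ and $a_i$ are nonzero and $g_i=\ln|a_i|-\ln|a_{i-1}|$. In that case $\bm\xi_{i-1}$ and $\bm\xi_i$ agree in every coordinate that has a zero bound. It follows that $\bm g=\Gamma\bm\gamma$ for a matrix $\Gamma$ with $p$ columns and entries in $\{0,\pm1\}$.

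Let $\bar\Gamma$ consist of $\bar p\leqslant p$ columns of $\Gamma$ that form a basis of its column space. Then $\bm g=\bar\Gamma\bm\zeta$ for some $\bm\zeta$ in the pointed cone $\{\bm\zeta\in\mathbb R^{\bar p}:\bar\Gamma\bm\zeta\geqslant\bm 0\}$. An extreme ray of this cone is annihilated by $\bar p-1$ linearly independent rows. It is therefore generated by a vector $\bm\zeta^*$ of signed maximal minors of those rows. By Laplace expansion, each entry of $\bar\Gamma\bm\zeta^*$ is, up to sign, the determinant of a $\bar p\times\bar p$ matrix with entries in $\{0,\pm1\}$. So it is an integer between $0$ and $p!$.

By Carath\'eodory's theorem, $\bm g$ is a nonnegative combination of at most $p$ of these integer vectors. Writing their entries in binary expresses $\bm g$ as a nonnegative combination of at most $K$ vectors with entries in $\{0,1\}$. Taking partial sums, we obtain
\[
A_i=A_0\prod_{\nu}e^{\sigma_\nu w^\nu_i},
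\]
with at most $K$ counters $w^\nu$ and all $\sigma_\nu\geqslant0$. Now \eqref{eq:rules} and \eqref{eq:counter} give $\rho(A)\leqslant KR$. The same argument, applied to $g_i=\ln A'_{i-1}-\ln A'_i$, factors $A'$ with all $\sigma_\nu\leqslant0$. Hence $\rho(A')\leqslant KR$ as well.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Disjunctive formulation $\mathfrak F^{mrg}$}

The size of $\mathfrak F^\mu$ is bounded independently of the data, but its equations may be dense and its coefficients irrational. For rational boxes we now give a formulation with neither drawback. Rescaling the variables makes the bounds integral and increases their total encoding length by at most a constant factor. So let $\bm\ell$ and $\bm u$ be integral, with $L$ bits in total.

For $1\leqslant k<N$ and $1\leqslant q<M$, put $\alpha_k=a_k-a_{k-1}$ and $\delta_q=b_q-b_{q-1}$. These are nonnegative integers with $O(L)$ bits. We need to linearize the concave function
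\[
H(\bm v,\bm v')=\sum_{k,q}\alpha_k\delta_q\min(v_k,v'_q)
\]
on pairs of lists that are each sorted in a known direction. Let $\bm v^r$ be the sublist of those $v_k$ for which binary digit $r$ of $\alpha_k$ is $1$. Define $\bm v'^s$ from the $\delta_q$ in the same way.

For every pair $(r,s)$, feed $\bm v^r$ and $\bm v'^s$, each in nonincreasing order, into Batcher's merging network \cite{Batcher}. This is a fixed circuit of $O(M\log M)$ comparators that merges any two nonincreasing lists of the given lengths into one. Each comparator maps inputs $(f,f')$ to outputs $(o_{\max},o_{\min})$. Following \cite{Goemans}, we make the outputs variables and require only
\begin{equation}\label{eq:gate}
o_{\max}+o_{\min}=f+f',\qquad o_{\max}\geqslant f,\qquad o_{\max}\geqslant f'.
\end{equation}
Let $o^{rs}_1,o^{rs}_2,\dots$ be the final outputs. For a list $\bm c$ with entries $c_{(1)}\geqslant c_{(2)}\geqslant\cdots$, let $\Sigma(\bm c)=\sum_t(t-1)c_{(t)}$. This is the sum of the minima of all pairs of entries. Define
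\[
\widetilde H(\bm v,\bm v')=\sum_{r,s}2^{r+s}\Big(\sum_t(t-1)\,o^{rs}_t-\Sigma(\bm v^r)-\Sigma(\bm v'^s)\Big).
\]
The expression is linear, because the order of each sublist is known.

The formulation $\mathfrak F^{mrg}$ is \eqref{eq:Xhat} with the condition $(\wh z,\bm y,\wh\varphi)\in C$ replaced by
\begin{equation}\label{eq:mrg}
\begin{gathered}
\Lambda_0=\Lambda'_0=\wh z,\qquad\Lambda_N=\Lambda'_M=0,\\
\lambda_i=\Lambda_i-\Lambda_{i+1}\geqslant0\quad(i\in[N]),\qquad
\lambda'_j=\Lambda'_j-\Lambda'_{j+1}\geqslant0\quad(j\in[M]),\\
\bm y=\Big(\sum_i\lambda_i\bm\xi_i,\ \sum_j\lambda'_j\bm\eta_j\Big),\qquad
\wh a=\sum_i\lambda_i(a_i-a_0),\qquad\wh b=\sum_j\lambda'_jb_j,\\
a_0\wh b+b_{M-1}\wh a-\widetilde H(\bm\Lambda,\wh z\bm 1-\bm\Lambda')
\ \leqslant\ \wh\varphi\ \leqslant\
a_0\wh b+b_0\wh a+\widetilde H(\bm\Lambda,\bm\Lambda').
\end{gathered}
\end{equation}
Here $\bm\Lambda=(\Lambda_k)_{1\leqslant k<N}$ and $\bm\Lambda'=(\Lambda'_q)_{1\leqslant q<M}$. Each occurrence of $\widetilde H$ has its own variables and constraints \eqref{eq:gate}.

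\begin{theorem}\label{thm:mrg}
$\mathfrak F^{mrg}$ is a formulation of $\conv(X)$. It has $O(m+2^{n/2}nL^2)$ nonzero coefficients, all integral, and it can be written down in time $2^{n/2}\operatorname{poly}(L,m)$.
\end{theorem}

\begin{proof}
The construction sorts two lists of length at most $M$ and builds $O(L^2)$ networks, which gives the bounds on size and time. By the proof of Theorem \ref{thm:main}(a), it remains to show that \eqref{eq:mrg} describes $C$.

\smallskip\noindent$\boxed{\max\widetilde H=H}$\quad
Fix the inputs, and let $\bm c$ be the combined input list of one network. Mark $t$ largest entries, breaking ties so that the marks form a prefix of each of the two sublists. Pass the marks through the network as a $0/1$ input. They end on the first $t$ outputs. By \eqref{eq:gate}, the sum of the marked variables does not decrease at any comparator. Hence $o_1+\dots+o_t\geqslant c_{(1)}+\dots+c_{(t)}$ for all $t$.

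The total sums are equal, so $\sum_t(t-1)o_t\leqslant\Sigma(\bm c)$. Equality holds when every comparator returns the true maximum and minimum. Moreover, $\Sigma(\bm c)-\Sigma(\bm v^r)-\Sigma(\bm v'^s)$ is the sum of $\min(v_k,v'_q)$ over the pairs with one entry in each sublist. Summing with the weights $2^{r+s}$ shows that the maximum of $\widetilde H$ subject to \eqref{eq:gate} is $H$. So we may replace $\widetilde H$ by $H$ in \eqref{eq:mrg}.

\smallskip\noindent$\boxed{\text{The range of }\wh\varphi}$\quad
By \eqref{eq:C}, the points of $C$ are the sums $\sum_{i,j}\pi_{ij}(1,\bm\xi_i,\bm\eta_j,a_ib_j)$ with $\pi\geqslant0$. The coordinates $\wh z$ and $\bm y$ depend only on the marginals $\bm\lambda,\bm\lambda'$ of $\pi$, exactly as in \eqref{eq:mrg}. Fix these marginals. We have
\begin{align*}
a_ib_j&=a_0b_j+b_0(a_i-a_0)+\sum_{k,q}\alpha_k\delta_q\,\chi[i\geqslant k,\ j\geqslant q]\\
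&=a_0b_j+b_{M-1}(a_i-a_0)-\sum_{k,q}\alpha_k\delta_q\,\chi[i\geqslant k,\ j<q].
\end{align*}
The two events have $\pi$-mass at most $\min(\Lambda_k,\Lambda'_q)$ and $\min(\Lambda_k,\wh z-\Lambda'_q)$, respectively. Thus $\sum\pi_{ij}a_ib_j$ lies between the bounds on $\wh\varphi$ in \eqref{eq:mrg}.

For $0<\omega<\wh z$, let $i(\omega)=\max\{i:\Lambda_i>\omega\}$ and $j(\omega)=\max\{j:\Lambda'_j>\omega\}$. The image of Lebesgue measure under $\omega\mapsto(i(\omega),j(\omega))$ has the given marginals and attains the upper bound. Its image under $\omega\mapsto(i(\omega),j(\wh z-\omega))$ has the same marginals and attains the lower bound. Convex combinations of the two attain every value in between.
\end{proof}

For $n=2$ and $\wh z=1$, the last line of \eqref{eq:mrg} reduces to the four McCormick inequalities.

\section{Lower Bound and Conclusions}

The exponential dependence on $n$ cannot be removed. We deduce this from a recent preprint of Pelleriti and Pokutta \cite[Main Theorem 4]{PP}. They prove that there are constants $c_0>0$ and $\Delta$ with the following property. For every large $\nu$, some graph on $\nu$ vertices has maximum degree at most $\Delta$, and every formulation of its stable set polytope has at least $2^{c_0\nu}$ inequalities. This improves the bound $2^{\Omega(\nu/\log\nu)}$ of \cite{GJW}. Our reduction is a multiplicative version of the knapsack reduction used in \cite{PP}.

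\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for every large $n$, some box with positive integer bounds forces every formulation of $\conv(X)$ to have at least $2^{cn}$ inequalities.
\end{theorem}

\begin{proof}
Take such a graph with $\nu=\lfloor n/(\Delta+2)\rfloor$ vertices. Let $\mathcal E$ consist of its edges and its one-vertex sets, and assign distinct primes $p_f$ to the members $f\in\mathcal E$. Introduce a variable $x_f$ with $u_f=p_f$ for each $f\in\mathcal E$, and a variable $x_v$ with $u_v=\prod_{f\ni v}p_f$ for each vertex $v$. This uses at most $n$ variables. Give each remaining variable a new prime as its upper bound, and put $\bm\ell=\bm 1$.

Let $t_r=(x_r-1)/(u_r-1)$ and $T=\prod_fp_f$. At a corner, $\bm t$ is binary and $\ln\varphi_{\bm x}=\sum_rt_r\ln u_r$. By strict convexity of the exponential function, the linear inequality
\[
\wh\varphi\geqslant T\Big(1+\sum_rt_r\ln u_r-\ln T\Big)
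\]
is valid for $P$, and it is tight exactly at the corners with $\varphi_{\bm x}=T$. By unique factorization, these are the corners at which the remaining variables equal $1$ and $t_f+\sum_{v\in f}t_v=1$ for all $f\in\mathcal E$. Their vectors $(t_v)_v$ are precisely the incidence vectors of the stable sets.

Thus the stable set polytope is an affine image of a face of $P$, and so of a face of $\conv(X)$. Passing to a face or to an affine image adds only equations to a formulation. The claim follows.
\end{proof}

\paragraph{Summary} The convex hull of an MIMF over any box has a formulation of size $O(m+2^{n/2}n^3\log n)$. Over rational boxes, a sparse formulation with the same exponent can be constructed explicitly. Both have the same projection as $\mathfrak F^\lambda$, so they give the same LP and MILP bounds in any model. The gain is asymptotic: for terms of low degree $\mathfrak F^\lambda$ is smaller, and we make no claim about solver run times. The best constant in the exponent lies between the $c$ of Theorem \ref{thm:lower} and $1/2$, and determining it remains open.

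\end{document}
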